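# On the cost of proving label-invariant properties of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich and Rothblum (*ECCC*, 2025) constructed properties of distributions for which proving is essentially as cheap as testing. For constant proximity, testing takes $\Theta(T)$ samples, and a prover with $O(T)$ samples convinces a verifier with $O(1)$ samples. Their properties are artificial, and depend on the labels of the domain elements.

We show that no label-invariant property behaves in this way, and determine how close such a property can get. Consider an interactive proof of constant proximity for a label-invariant property, and let $T$ be the sample complexity of testing the property at a slightly larger constant proximity. If the verifier takes $s\le T/2$ samples, then the honest prover must take
$$\Omega\left(\frac{T\log T}{\log\left(2+s^2/(T\log T)\right)}\right)$$
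samples. For every sufficiently large $T$ and every such $s$, this bound is attained, up to constant factors, by one of two simple label-invariant properties.

## 1 Introduction

In an *interactive proof of proximity* (IPP) for distributions, a model due to Chiesa and Gur [4], a verifier holding a small sample of an unknown distribution consults an untrusted prover. It should accept if the distribution has a given property and the prover is honest. It should reject, whatever the prover does, if the distribution is far from the property. Such a system is *doubly-sublinear* if the verifier takes fewer samples than testing requires and the honest prover takes fewer than learning requires.

A tester can emulate both parties. So if testing requires $T$ samples and the verifier takes far fewer, then the prover needs about $T$. Goldreich and Rothblum [7] showed that this trivial bound can be met, up to a constant factor, even with a constant-sample verifier. Their properties concern graphs of polynomials, and they point out that these are unnatural. In the opposite direction, Herman and Rothblum [10] showed that for several specific natural properties, such as being uniform over the support, any non-trivial verifier requires a prover whose sample is linear in the domain size.

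We ask how much of the result of [7] can be achieved by *label-invariant* properties, which are those closed under permuting the domain. Let $s\le T/2$ be the size of the verifier's sample. We show that, for constant proximity parameters, the least possible ratio between the prover's sample complexity and $T$ is of order
$$\rho(T,s)\stackrel{\rm def}{=}\frac{\log T}{\log\left(2+\frac{s^2}{T\log T}\right)}.$$
In particular:

- If $s\le\sqrt{T\log T}$, then for *every* label-invariant property the prover needs $\Omega(T\log T)$ samples. This is attained, with a constant-sample verifier, by the property "some $K$ elements carry half of the mass".
- If $s\le T^{1/2+o(1)}$, then the prover still needs $\omega(T)$ samples.
- If $s\ge T^{1/2+\Omega(1)}$, then a prover with $O(T)$ samples becomes possible. This is attained by the property "the light elements contribute little to the collision probability", which also attains the intermediate part of the trade-off.

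The lower bound compares an IPP of proximity $\epsilon$ to a tester of proximity $\epsilon+\delta$, for an arbitrarily small constant $\delta>0$. It allows the IPP any amount of interaction and computation. The matching protocols are doubly-sublinear, but we optimize only their sample complexity. They communicate up to $O(T\log T)$ domain elements, whereas the final protocol of [7] has polylogarithmic communication.

**Credits.** The closest works are [7] and [10]. The lower bounds of [10] can be polynomially larger than ours, but refer to particular properties. IPPs for all label-invariant properties, with provers that are not sublinear, were given in [9]. For promise problems that assert farness, trade-offs between the two parties' samples appear in [6], and constant-sample verifiers are studied in [3].

Our tester searches for a member of the property that fits some estimates, like the canonical tester of Valiant [16], whose analysis also treats heavy and light elements separately. The estimates rely on a theorem of Valiant and Valiant [15], and on extrapolation in the style of Good and Toulmin [8] and of Orlitsky, Suresh and Wu [12]. Our testing lower bounds use moment matching [13, 17]. Our second protocol uses the "learn in $\chi^2$, then test" method of [1].

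**Organization.** Section 2 contains the definitions. Section 3 shows that an IPP for a label-invariant property is sensitive only to a few statistics of the distribution. Section 4 derives the lower bound and the matching examples, and ends with the formal statement of the main result (Theorem 10).

## 2 IPPs for label-invariant properties

We view a distribution over $[n]$ as a vector $X=(X_1,\ldots,X_n)$, and write $X|_A$ for its restriction to $A$, without normalization. A property $\mathcal D$ is a set of distributions over $[n]$. It is *label-invariant* if it is closed under permutations of $[n]$. We say that $X$ is $\epsilon$-*close* to $\mathcal D$ if it is within total variation distance $\epsilon$ of a member of $\mathcal D$, and $\epsilon$-*far* otherwise.

**Definition 1** (IPPs, following [4, 7]): *An $(s,s')$-IPP of proximity $\epsilon$ for $\mathcal D$ is a pair $(P,V)$ of interactive strategies, where $V$ gets $s$ samples of $X$ and $P$ gets $s'$ further samples, such that the following hold.*

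1. *If $X\in\mathcal D$, then $V$ accepts with probability at least $2/3$ when interacting with $P$.*
2. *If $X$ is $\epsilon$-far from $\mathcal D$, then no prover strategy makes $V$ accept with probability greater than $1/3$.*

Let $T_\epsilon(\mathcal D)$ be the least number of samples that suffice for the same task without a prover. Emulating both parties gives
$$T_\epsilon(\mathcal D)\le s+s'. \tag{1}$$

**Definition 2** (unlabeled distance): *For non-negative vectors $u$ and $v$, let $d(u,v)$ be the minimum of $\|u-v\|_1$ over all ways of padding them with zeros to a common length and permuting their entries.*

The minimum is attained by sorting both vectors in decreasing order. The function $d$ satisfies the triangle inequality and is sub-additive under concatenation. If $X$ and $Z$ are distributions over $[n]$, and $Z$ is $\epsilon$-close to a label-invariant property, then $X$ is $(\epsilon+d(X,Z)/2)$-close to it.

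Throughout, $\log$ is to base 2. The parameters $\epsilon$ and $\delta$ are constants. Hidden constants may depend on them, but never on $n$ or on $\mathcal D$. Recall that in a sample of size $\mathrm{Poi}(M)$ from $X$, the multiplicities of the elements are independent, and that of $i$ is distributed as $\mathrm{Poi}(MX_i)$.

## 3 The basic idea

Suppose that the honest prover has sampled a distribution $Y\in\mathcal D$. Keep the probabilities of the elements it has seen, and replace the rest of $Y$ by the unseen part of another distribution $X$. The prover's strategy is unaffected, and only the verifier can notice the change.

After a random relabeling, the verifier can observe only how many of its samples fall in the unseen part and how they collide. If it has too few samples to see a three-way collision there, then only the mass and the collision probability of the unseen part matter. When these are preserved, the verifier accepts the spliced distribution, which must therefore be close to $\mathcal D$.

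To make this precise, fix $M$ and define $h(p)=p\,(1-e^{-Mp})$ and $h(X)=(h(X_1),\ldots,h(X_n))$. This vector describes the part of $X$ that is seen in a sample of size $\mathrm{Poi}(M)$. Also define
$$F_0(X)=\frac1M\sum_i\left(1-e^{-MX_i}\right),\qquad F_1(X)=\sum_iX_ie^{-MX_i},\qquad F_2(X)=M\sum_iX_i^2e^{-MX_i}.$$
Up to scaling, these are the expected number of seen elements, the expected unseen mass, and the expected unseen collision probability.

**Lemma 3** (splicing): *For every $\delta\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all sufficiently large $M$. Suppose that a label-invariant property $\mathcal D$ has an $(s,s')$-IPP of proximity $\epsilon$, where $s'\le M/2$ and $s\le M^{0.55}$. Let $\gamma=c/(1+s^2/M)$. If $Y\in\mathcal D$ and the distribution $X$ satisfies*
$$d(h(X),h(Y))\le c\qquad\text{and}\qquad |F_j(X)-F_j(Y)|\le\gamma\quad(j=0,1,2),$$
*then $X$ is $(\epsilon+\delta)$-close to $\mathcal D$.*

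**Proof:** In this proof the hidden constants are absolute, and $c$ is a sufficiently small constant multiple of $\delta^4$. Relabel $Y$ so that $\|h(X)-h(Y)\|_1\le c$.

*Step 1: Fixing the prover's sample.* Let $U_1,\ldots,U_n$ be independent and uniform in $[0,1]$, and let
$$A=\{i:U_i<1-e^{-MY_i}\},\qquad B=\{i:U_i<1-e^{-MX_i}\}.$$
The set $A$ is distributed as the set of elements in a sample of size $\mathrm{Poi}(M)$ from $Y$. Draw such a sample $S$, conditioned on its set of elements being $A$. Let $y=Y|_{[n]\setminus A}$ and $x=X|_{[n]\setminus B}$. Call the outcome $(S,B)$ *good* if:

1. $S$ has at least $s'$ points;
2. $d(X|_B,Y|_A)\le100c$;
3. $\|x\|_3^3+\|y\|_3^3\le200/M^2$;
4. the numbers $|B|/M$, $\|x\|_1$ and $M\|x\|_2^2$ are within $\gamma/2$ of $F_0(X)$, $F_1(X)$ and $F_2(X)$, respectively, and the same holds for $A$, $y$ and $Y$.

Condition 1 fails with probability $o(1)$. For each $i$, the difference $X_i1_{i\in B}-Y_i1_{i\in A}$ is always non-negative or always non-positive. Its expected absolute value is therefore $|h(X_i)-h(Y_i)|$, and Condition 2 fails with probability at most $0.01$.

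For the other two conditions, note that
$$\sum_iX_i^{j+1}e^{-MX_i}\le\max_{p\ge0}\,p^je^{-Mp}=\left(\frac{j}{eM}\right)^j. \tag{2}$$
By the case $j=2$, Condition 3 fails with probability at most $0.01$. The six random variables in Condition 4 have the stated expectations. Each has variance at most $2/M$, by $\mathrm{Var}(|B|)\le M$ and the cases $j=1,3$ of (2). Since $\gamma\ge cM^{-0.1}/2$, Chebyshev's inequality shows that Condition 4 fails with probability $o(1)$.

Let $\sigma$ be an independent, uniformly random permutation of $[n]$. Run $P$ on the first $s'$ points of $\sigma(S)$, and run $V$ on a fresh sample of $\sigma(Y)\in\mathcal D$. By completeness, with probability greater than $0.6$ the outcome is good and $V$ accepts. Hence we can fix a good outcome, and the values of $\sigma$ on $A$, so that $V$ still accepts with probability greater than $0.6$. The prover's input is now fixed, while $\sigma$ is uniform among the permutations having the chosen values on $A$.

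*Step 2: Splicing.* By Condition 4 and $F_2(X)\le1/e$,
$$\big||A|-|B|\big|\le2\gamma M,\qquad \big|\|x\|_1-\|y\|_1\big|\le2\gamma,\qquad \big|\|x\|_2^2-\|y\|_2^2\big|\le\frac{2\gamma}M,\qquad \|x\|_2^2\le\frac1M.$$
If $\|y\|_1\le\delta/2$, then $d(X,Y)\le100c+\|x\|_1+\|y\|_1\le2\delta$, and we are done. So assume $\|y\|_1>\delta/2$, which gives $\|x\|_1\ge\delta/4$. By Cauchy–Schwarz, $x$ has at least $\|x\|_1^2/\|x\|_2^2\ge\delta^2M/16$ entries.

Bring $x$ to length $n-|A|$ by appending zeros or by deleting its smallest entries. At most a $32\gamma/\delta^2$ fraction of the entries is deleted, so $\|x\|_1$ and $\|x\|_2^2$ lose at most this fraction. Then rescale the vector so that its sum is $\|y\|_1$. The scaling factor is $1\pm O(\gamma/\delta^2)$, and so the resulting vector $z$ satisfies
$$d(z,x)=O(\gamma/\delta^2),\qquad \big|\|z\|_2^2-\|y\|_2^2\big|=O\left(\frac{\gamma}{\delta^2M}\right),\qquad \|z\|_3^3=O(1/M^2). \tag{3}$$
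Let $Z$ be the distribution that equals $Y$ on $A$ and $z$ on $[n]\setminus A$. Then $d(X,Z)\le100c+O(\gamma/\delta^2)\le2\delta$. It remains to show that $Z$ is $\epsilon$-close to $\mathcal D$.

*Step 3: The verifier's sample.* We compare $s$ samples of $\sigma(Y)$ with $s$ samples of $\sigma(Z)$, for the random $\sigma$ of Step 1. Since $Y$ and $Z$ agree on $A$, we can couple the two samples so that the same positions fall in $\sigma(A)$ and hold the same values.

Before applying $\sigma$, the other $\ell\le s$ positions hold independent samples of $q=y/\|y\|_1$ in one case, and of $q'=z/\|y\|_1$ in the other. The permutation gives their distinct values uniformly random distinct labels outside $\sigma(A)$. So it suffices to compare the two patterns of equalities among these $\ell$ positions.

Let $W$ be the number of equal pairs among $\ell$ samples of $q$. Some value occurs three times with probability at most $s^3\|q\|_3^3$. Conditioned on $W$ and on this not happening, the pattern is, by symmetry, a uniformly random matching with $W$ edges.

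We use the Chen–Stein bound [2, Thm. 1]. Suppose that $W=\sum_\alpha I_\alpha$, where each indicator $I_\alpha$ is independent of the family of indicators outside a set $\Gamma_\alpha\ni\alpha$. Then the variation distance between $W$ and $\mathrm{Poi}(\mathbb E[W])$ is at most
$$\sum_\alpha\sum_{\beta\in\Gamma_\alpha}\mathbb E[I_\alpha]\,\mathbb E[I_\beta]+\sum_\alpha\sum_{\beta\in\Gamma_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_\beta].$$
Here $\alpha$ is a pair of positions, and $\Gamma_\alpha$ consists of the pairs that intersect it. Thus the distance between $W$ and $\mathrm{Poi}\big(\binom\ell2\|q\|_2^2\big)$ is at most $s^3(\|q\|_2^4+\|q\|_3^3)\le2s^3\|q\|_3^3$. The same holds for $q'$.

The distance between two Poisson distributions is at most the difference of their means. By Condition 3 and (3), the distance between the two patterns is therefore at most
$$3s^3\left(\|q\|_3^3+\|q'\|_3^3\right)+s^2\big|\|q\|_2^2-\|q'\|_2^2\big|=O\left(\frac{s^3}{\delta^3M^2}+\frac{\gamma s^2}{\delta^4M}\right)=O\left(\frac{M^{-0.35}}{\delta^3}+\frac c{\delta^4}\right),$$
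which is below $0.1$.

It follows that, for some $\sigma$, the fixed prover strategy makes $V$ accept $\sigma(Z)$ with probability greater than $1/2$. By soundness, $\sigma(Z)$ is $\epsilon$-close to $\mathcal D$, and so is $Z$. ∎

**Summary.** If $\mathcal D$ has an IPP as in Lemma 3, then testing $\mathcal D$ reduces to estimating the unlabeled vector $h(X)$ to constant accuracy, and three numbers to accuracy $\Theta(1/(1+s^2/M))$.

## 4 Ramifications

We first show that these estimates can be obtained with fewer samples than the prover takes. We then present two properties for which the resulting tester is optimal.

### 4.1 Turning an IPP into a cheaper tester

We use the following result of Valiant and Valiant [15, Thm. 2 and Fact 1]. There is an absolute constant $C$ such that, for all sufficiently large $m$ and every $w\in[1,\ln m]$, one can compute from $m$ samples of $X$ a distribution $\widehat X$ over $[n]$ that, with probability $1-o(1)$ and after sorting both vectors, satisfies
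$$\sum_i\left|\max(X_i,\tau)-\max(\widehat X_i,\tau)\right|\le\frac C{\sqrt w},\qquad\text{where }\tau=\frac w{m\ln m}. \tag{4}$$
(Their Theorem 2 outputs a generalized histogram whose $\tau$-truncated relative earthmover distance from $X$ is $O(1/\sqrt w)$. Take any distribution $\widehat X$ over $[n]$ that is within this bound of the output; $X$ itself is one. The triangle inequality and their Fact 1 give (4).)

**Lemma 4** (the seen part): *For every constant $c>0$ and all sufficiently large $M$, using $O(M/\log M)$ samples one can find $\widehat X$ such that $d(h(X),h(\widehat X))\le c$ with probability at least $0.9$.*

**Proof:** We have $h(p)=h(\max(p,\tau))+h(\min(p,\tau))-h(\tau)$. The function $h$ is 2-Lipschitz, and $0\le h(\min(p,\tau))\le M\tau p$. So (4) implies $d(h(X),h(\widehat X))\le2C/\sqrt w+2M\tau$. Take a constant $w\ge(4C/c)^2$, and $m=O(M/\log M)$ large enough that $M\tau\le c/4$. ∎

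The three numbers are needed to higher accuracy. For $F_0$, a bound of the following type is due to [12]. We give a short proof that covers all three, using the approximation of monomials from [11, 14]. Below, $\mathrm{Ch}_j$ is the Chebyshev polynomial defined by $\mathrm{Ch}_j(\cos\theta)=\cos(j\theta)$.

**Lemma 5** (extrapolation): *For all sufficiently large $M$ and every $\gamma\in[M^{-0.11},1]$, using $O(M\log(2/\gamma)/\log M)$ samples one can estimate all of $F_0(X)$, $F_1(X)$ and $F_2(X)$ to within $\gamma$, with probability at least $0.9$.*

**Proof:** Let $\Phi(u)=\sum_iX_ie^{-uX_i}$. Let $m=C'M\log(2/\gamma)/\log M$ for a large constant $C'$. Take a sample of size $\mathrm{Poi}(m)$, aborting in the event, of probability $o(1)$, that this size exceeds $2m$. Let $N_i$ be the multiplicity of $i$, and for $\theta\in[0,1]$ define
$$G(\theta)=\frac1m\sum_{i:N_i\ge1}N_i(1-\theta)^{N_i-1}.$$
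For $\lambda=mX_i$, the $i$-th term of the sum has mean $\lambda e^{-\theta\lambda}$ and second moment $\lambda(1+\lambda(1-\theta)^2)e^{-\lambda(2\theta-\theta^2)}$. Its variance is at most
$$\lambda+\lambda^2e^{-\lambda(2\theta-\theta^2)}\left(1-e^{-\lambda\theta^2}\right)\le\lambda+\lambda(\lambda\theta)^2e^{-\lambda\theta}\le2\lambda.$$
Hence $G(\theta)$ has mean $\Phi(\theta m)$ and variance at most $2/m$.

We now extend the estimate of $\Phi$ from $[0,m]$ to $[0,2M]$. Let $L=\lfloor0.1\log M\rfloor$ and $t=\lceil2ML/m\rceil$, and let $\xi$ be the sum of $t$ independent uniform signs. Since $(\cos\theta)^t=\mathbb E[\cos(\xi\theta)]$, the polynomial
$$\sum_{j=0}^Lg_jv^j\stackrel{\rm def}{=}\mathbb E\left[\mathrm{Ch}_{|\xi|}(v)\cdot1_{|\xi|\le L}\right]$$
differs from $v^t$ on $[0,1]$ by at most $\Pr[|\xi|>L]$. This probability is zero if $t\le L$. Otherwise $t\le4ML/m$, and the probability is at most
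$$2e^{-L^2/(2t)}\le2e^{-Lm/(8M)}\le\gamma^2/400.$$
The Chebyshev recurrence gives $\sum_j|g_j|\le3^L\le M^{0.16}$.

For $u\in[0,2M]$, let $\widehat\Phi(u)=\sum_jg_j\,G(ju/(tm))$, and note that all the arguments of $G$ lie in $[0,1]$. Substituting $v=e^{-uX_i/t}$ shows that the bias of $\widehat\Phi(u)$ is at most $\gamma^2/400$. Its standard deviation is at most $M^{0.16}\sqrt{2/m}\le M^{-0.3}\le\gamma^2/400$. Therefore $\mathbb E|\widehat\Phi(u)-\Phi(u)|\le\gamma^2/200$.

Finally,
$$F_0(X)=\int_0^1\Phi(\theta M)\,d\theta,\qquad F_1(X)=\Phi(M),\qquad \left|F_2(X)-\frac{\Phi(M)-\Phi((1+\gamma)M)}\gamma\right|\le\frac\gamma2,$$
where the inequality follows from $0\le v-(1-e^{-\gamma v})/\gamma\le\gamma v^2/2$ and $v^2e^{-v}\le1$, for $v=MX_i$. Replacing $\Phi$ by $\widehat\Phi$ changes each of the three expressions by at most $\gamma/100$ in expectation. By Markov's inequality, all three change by at most $\gamma/2$ with probability at least $0.94$. ∎

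**Proposition 6** (from IPPs to testers): *If a label-invariant property $\mathcal D$ has an $(s,s')$-IPP of proximity $\epsilon$ with $s'\ge\max(s,2)$, then for every $\delta\in(0,1)$,*
$$T_{\epsilon+\delta}(\mathcal D)=O\left(s'\cdot\frac{\log(2+s^2/s')}{\log s'}\right),$$
*where the hidden constant depends only on $\delta$.*

**Proof:** Let $M=2s'$. If $M$ is bounded in terms of $\delta$, or if $s>M^{0.55}$, the claim follows from (1). Otherwise, let $c$ and $\gamma$ be as in Lemma 3. The tester applies Lemma 4 with accuracy $c/2$ and Lemma 5 with accuracy $\gamma/2\ge M^{-0.11}$, obtaining $\widehat X$ and $\widehat F_0,\widehat F_1,\widehat F_2$. This takes the claimed number of samples. It accepts if and only if some $Y\in\mathcal D$ satisfies
$$d(h(\widehat X),h(Y))\le c/2\qquad\text{and}\qquad|\widehat F_j-F_j(Y)|\le\gamma/2\quad(j=0,1,2).$$
With probability at least $0.8$ all the estimates are accurate. In that case, if $X\in\mathcal D$ then the choice $Y=X$ makes the tester accept. Conversely, if the tester accepts then $X$ is $(\epsilon+\delta)$-close to $\mathcal D$ by Lemma 3. ∎

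### 4.2 Two label-invariant properties and their IPPs

Let $\mathcal H_K$ be the set of distributions over $[n]$ that give mass at least $1/2$ to some set of at most $K$ elements. For $100\le r\le k$, let
$$\mathcal L_{k,r}=\left\{X:\mathrm{tail}(X)\le\frac1{kr}\right\},\qquad\text{where}\quad\mathrm{tail}(v)=\sum_{i:\,v_i<1/k}v_i^2.$$
Both properties are label-invariant. When $n\ge2kr$, the second contains all the distributions that are uniform over $\lceil n/2\rceil$ elements. The first contains the even mixtures of these distributions with a point mass. So learning either property, to a sufficiently small constant accuracy, takes $\Omega(n)$ samples.

Fix $\epsilon\in(0,0.1]$. The first protocol is a variant of the proof for small support in [4].

**Proposition 7** (a constant-sample verifier): *$\mathcal H_K$ has an $(O(1),O(K))$-IPP of proximity $\epsilon$.*

**Proof:** The prover takes $O(K/\epsilon^2)$ samples, and sends a set of at most $K$ elements that has maximal empirical mass. These sets form a class of VC-dimension at most $K$, so with probability $0.9$ all their empirical masses are accurate to within $\epsilon/4$. If $X\in\mathcal H_K$, the set that is sent then has mass at least $1/2-\epsilon/2$.

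The verifier checks the size of the set, and uses $O(1/\epsilon^2)$ samples to estimate its mass to within $\epsilon/4$, with probability $0.9$. It accepts if the estimate is at least $1/2-3\epsilon/4$. Soundness holds because a distribution that gives mass at least $1/2-\epsilon$ to such a set is $\epsilon$-close to $\mathcal H_K$. ∎

The second protocol uses the following tester [5, Thm. 1] (see also [1]). Given an explicit distribution $Q$ over $N$ points and $O(\sqrt N/\eta^2)$ samples of $X$, it distinguishes, with error probability $0.01$, between the case $\chi^2(X,Q)\le\eta^2/4$ and the case that $X$ is $\eta$-far from $Q$. Here $\chi^2(X,Q)=\sum_iX_i^2/Q_i-1$.

**Proposition 8** (a verifier that counts collisions): *For $k\ge12/\epsilon$, the property $\mathcal L_{k,r}$ has an $(O(\sqrt{kr}),O(k\log r))$-IPP of proximity $\epsilon$.*

**Proof:** Let $\eta=\epsilon/12$, $m_1=\lceil k\ln(100r/\eta)\rceil$ and $m_2=\lceil400m_1/\eta^2\rceil$. For $A\subseteq[n]$, let $X^A$ be the distribution obtained from $X$ by merging all the elements outside $A$ into one symbol $\bot$, and let $\kappa=\sum_{i\notin A}X_i^2$.

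The prover lets $A$ be the set of elements that appear in $m_1$ samples. It then takes $m_2$ fresh samples of $X^A$, with multiplicities $N_i$, and sets $Q_i=(N_i+1)/(m_2+|A|+1)$ for $i\in A\cup\{\bot\}$. It sends $A$ and $Q$. The verifier proceeds as follows.

1. It checks that $|A|\le m_1$ and that $Q$ is a distribution over $A\cup\{\bot\}$, and applies the foregoing tester to $X^A$ and $Q$. It rejects if any of these checks fails.
2. It takes $\ell=O(\sqrt{kr}/\eta^2)$ samples, and lets $\widehat\kappa$ be the fraction of pairs of samples that are equal and lie outside $A$.
3. It accepts if and only if some distribution $Q'$ over $A\cup\{\bot\}$ is $\eta$-close to $Q$ and satisfies $\mathrm{tail}(Q'|_A)+\widehat\kappa\le(1+3\eta)/(kr)$.

The estimate $\widehat\kappa$ has mean $\kappa$ and variance $O(\kappa/\ell^2+\kappa^{3/2}/\ell)$. So, with probability at least $0.99$,
$$|\widehat\kappa-\kappa|\le\eta\cdot\max(\kappa,1/(kr)). \tag{5}$$

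*Completeness.* Let $X\in\mathcal L_{k,r}$. Since $pe^{-m_1p}$ is decreasing for $p\ge1/k$, the expected contribution to $\kappa$ of the elements with $X_i\ge1/k$ is at most $e^{-m_1/k}/k\le\eta/(100kr)$. Hence, with probability at least $0.99$,
$$\mathrm{tail}(X|_A)+\kappa\le(1+\eta)/(kr).$$
Next, $\mathbb E[1/(N_i+1)]\le1/((m_2+1)X^A_i)$ gives $\mathbb E[\chi^2(X^A,Q)]\le m_1/(m_2+1)$. So $\chi^2(X^A,Q)\le\eta^2/4$ with probability at least $0.99$, in which case $X^A$ is $\eta$-close to $Q$. Altogether, with probability at least $0.96$, Step 1 passes and $Q'=X^A$ satisfies Step 3.

*Soundness.* Fix any message. With probability at least $0.98$, the tester in Step 1 does not err and (5) holds. Suppose that this happens and the verifier accepts. We show that $X$ is $\epsilon$-close to $\mathcal L_{k,r}$.

By (5) and Step 3 we have $\kappa\le2/(kr)$, and so $\kappa\le\widehat\kappa+2\eta/(kr)$. Let $v$ equal $Q'$ on $A$ and $X$ elsewhere. Then $\|v-X\|_1\le4\eta$ and $\mathrm{tail}(v)\le(1+5\eta)/(kr)$. Multiplying the entries below $1/k$ by $1-5\eta$ gives a vector $v'$ with $\mathrm{tail}(v')\le1/(kr)$ and $\|v'-X\|_1\le11\eta$.

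It remains to correct the total mass. If it exceeds $1-1/k$, decrease the entries to zero one after another, stopping as soon as the total equals $1-1/k$. Then add the missing mass, which is at least $1/k$, to the last entry that was decreased, or to any entry if none was. That entry no longer contributes to the tail, so the result is in $\mathcal L_{k,r}$. This correction changes $v'$ by at most $11\eta+2/k$ in $\ell_1$-norm. The result is thus within variation distance $11\eta+1/k\le\epsilon$ of $X$. ∎

### 4.3 Showing that the two properties are hard to test

The idea is that heavy elements can mask the collision statistics of light ones. The lighter the latter are, the larger the sample against which this works.

**Lemma 9** (masking the light elements): *Let $100\le r\le k$ and $n\ge2kr$, and let $a=1/(2kr)$ and $b=20/(kr)$. There are random distributions $X^{(a)}$ and $X^{(b)}$ over $[n]$ such that the following hold as $k\to\infty$, uniformly in $r$ and $n$.*

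1. *For each $p\in\{a,b\}$, with probability $1-o(1)$, every non-zero entry of $X^{(p)}$ either is at least $1/k$ or lies in $[0.99p,1.01p]$, and the entries of the second kind have total mass at least $0.65$.*
2. *For some $m_0=\Omega(k\log^2r/\log k)$, the variation distance between $m_0$ samples of $X^{(a)}$ and $m_0$ samples of $X^{(b)}$ is $o(1)$.*

**Proof:** Let $L=\lceil2\log k\rceil$, $\alpha=2/k$ and $\beta=\alpha\,(1+32L^2/\ln^2r)$. Note that $a<b<\alpha$ and $\beta\le33\alpha L^2/\ln^2r$. Define
$$f(x)=\mathrm{Ch}_L\left(1-\frac{2(x-\alpha)}{\beta-\alpha}\right).$$
Let $x_0<\cdots<x_L$ be the points of $[\alpha,\beta]$ at which $f(x_j)=(-1)^j$, and let $\ell_0,\ldots,\ell_L$ be the Lagrange basis for these points. For $x<\alpha$, the function
$$(-1)^j\ell_j(x)=\prod_{i\ne j}\frac{x_i-x}{|x_i-x_j|}$$
is positive, decreasing and convex, and the sum of these functions is $f$. Hence the numbers $w_j=\ell_j(a)-\ell_j(b)$ satisfy
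$$\sum_j|w_j|=f(a)-f(b)\le\frac{b-a}{a+\alpha}\,\big(f(-\alpha)-f(a)\big)\le\frac b\alpha\,f(-\alpha)\le\frac{10}r\cdot\sqrt r\le1.$$
Here we used $\mathrm{Ch}_L(1+u)\le e^{L\sqrt{2u}}$ with $u=4\alpha/(\beta-\alpha)=\ln^2r/(8L^2)$.

Every polynomial $g$ of degree at most $L$ satisfies $g(a)-g(b)=\sum_jw_jg(x_j)$. In particular $\sum_jw_j=0$, so the positive $w_j$'s sum to at most $1/2$. Let $\nu_a$ give weight 1 to $a$ and weight $\max(-w_j,0)$ to each $x_j$. Let $\nu_b$ give weight 1 to $b$ and weight $\max(w_j,0)$ to each $x_j$. Divide both by their common total weight. The resulting probability measures have the same first $L$ moments, and $\nu_p(p)\ge2/3$.

Let $V^{(p)}$ have $n$ independent entries. Each entry equals $x$ with probability $\nu_p(x)/(nx)$, for $x$ in the support of $\nu_p$, and equals zero otherwise. This is well-defined because $na\ge1$. The sum of the entries has mean 1 and variance at most $\beta=o(1)$. The sum of the entries that equal $p$ has mean at least $2/3$ and variance $o(1)$. So $X^{(p)}=V^{(p)}/\|V^{(p)}\|_1$, defined arbitrarily if $V^{(p)}=0$, satisfies Item 1.

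For Item 2, let $m=L/(4e\beta)=\Omega(k\log^2r/\log k)$, and draw independent multiplicities $N_i\sim\mathrm{Poi}(mV_i^{(p)})$. Expanding the exponential gives
$$\Pr[N_i=t]=\sum_{j\ge t}(-1)^{j-t}\binom jt\frac{m^j}{j!}\,\mathbb E\big[(V_i^{(p)})^j\big].$$
For $j\ge1$ the last expectation equals $\frac1n\int x^{j-1}d\nu_p$. It does not depend on $p$ when $j\le L+1$, and it is always at most $\beta^{j-1}/n$. Summing over $t$ and $i$, the variation distance between the two vectors of multiplicities is at most
$$\frac12\sum_{j>L+1}\frac{(2m)^j\beta^{j-1}}{j!}\le m\sum_{j>L}\left(\frac{2em\beta}j\right)^j\le m2^{-L}=o(1).$$
Given $V^{(p)}$, these are the multiplicities in a sample of size $\mathrm{Poi}(m\|V^{(p)}\|_1)$ from $X^{(p)}$. This size is at least $m_0=\lfloor m/2\rfloor$ with probability $1-o(1)$, and Item 2 follows. ∎

We apply the lemma to both properties, assuming that the events in Item 1 hold.

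*The property $\mathcal L_{k,r}$.* We have $\mathrm{tail}(X^{(a)})\le1.01a$, so $X^{(a)}\in\mathcal L_{k,r}$. Let $J$ index the entries of $X^{(b)}$ of the second kind. Then $|J|\le1/(0.99b)\le kr/16$, and each of these entries is at most $1/(2k)$. Consider any $Y\in\mathcal L_{k,r}$. By Cauchy–Schwarz, the elements $i\in J$ with $Y_i<1/k$ have total $Y$-mass at most $\sqrt{|J|/(kr)}\le1/4$. Every other $i\in J$ satisfies $|Y_i-X_i^{(b)}|\ge X_i^{(b)}$. Hence $\|X^{(b)}-Y\|_1\ge0.65-0.25$, and $X^{(b)}$ is $0.1$-far from $\mathcal L_{k,r}$.

*The property $\mathcal H_K$.* Take $r=100$ and $k=\lfloor K/6\rfloor$. The support of $X^{(b)}$ has size at most $1/(0.99b)\le K$, so $X^{(b)}\in\mathcal H_K$. Under $X^{(a)}$, any $K$ elements have mass at most $0.35+1.01aK<0.39$. So $X^{(a)}$ is $0.1$-far from $\mathcal H_K$.

**Summary.** For sufficiently large $K$ and $k$, and for $n\ge34K$ and $n\ge2kr$ respectively,
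$$T_{0.1}(\mathcal H_K)=\Omega\left(\frac K{\log K}\right)\qquad\text{and}\qquad T_{0.1}(\mathcal L_{k,r})=\Omega\left(\frac{k\log^2r}{\log k}\right). \tag{6}$$
The same expressions are upper bounds on $T_\epsilon$, for every constant $\epsilon\in(0,0.1]$. To see this, apply Proposition 6, with $\delta=\epsilon/2$, to the IPPs of proximity $\epsilon/2$ given by Propositions 7 and 8.

**Combining the bounds.** Write $R=s^2/(T\log T)$, so that $\rho(T,s)=\log T/\log(2+R)$.

For the lower bound, consider an $(s,s')$-IPP of proximity $\epsilon$ for a label-invariant $\mathcal D$, where $T=T_{\epsilon+\delta}(\mathcal D)\ge4$ and $s\le T/2$. By (1) we have $s'\ge T/2$, so Proposition 6 applies and $\log s'\ge\frac12\log T$. Write $s'=(T\log T)/u$. We need to show that $u=O(\log(2+R))$, and may assume $u\ge1$. Since $s^2/s'=uR$, Proposition 6 gives
$$u=O(\log(2+uR))=O(\log u+\log(2+R)),$$
which implies $u=O(\log(2+R))$.

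For the matching examples, let $T$ be large, $1\le s\le T/2$ and $n\ge T^2$.

- If $R<100$, then $\rho(T,s)=\Theta(\log T)$. We use $\mathcal H_K$ with $K=\lceil T\log T\rceil$.
- If $R\ge100$, we use $\mathcal L_{k,r}$ with $r=\min(R,T^{1/3})$ and $k=\lceil T\log T/\log^2r\rceil$. Then $100\le r\le k$ and $2kr\le n$, and we have $\log k=\Theta(\log T)$ and $\log r=\Theta(\log(2+R))$. Also, $\sqrt{kr}\le\min(s,T^{0.7})$ and $k\log r=O(\rho(T,s)\cdot T)$.

In both cases the relevant expression in (6) is $\Theta(T)$. We have proved the following.

**Theorem 10** (main result): *Let $\rho(T,s)=\log T/\log\big(2+s^2/(T\log T)\big)$.*

1. *Let $\epsilon,\delta\in(0,1)$, and let $\mathcal D$ be any label-invariant property with $T=T_{\epsilon+\delta}(\mathcal D)\ge4$. Every $(s,s')$-IPP of proximity $\epsilon$ for $\mathcal D$ with $s\le T/2$ satisfies*
$$s'=\Omega(\rho(T,s)\cdot T),$$
*where the hidden constant depends only on $\delta$.*

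2. *For every constant $\epsilon\in(0,0.1]$, all sufficiently large $T$, every $s\in[1,T/2]$ and every $n\ge T^2$, there is a label-invariant property $\mathcal D$ over $[n]$ such that:*
   - *learning $\mathcal D$ to a sufficiently small constant accuracy requires $\Omega(n)$ samples;*
   - *both $T_\epsilon(\mathcal D)$ and $T_{0.1}(\mathcal D)$ are $\Theta(T)$;*
   - *$\mathcal D$ has a one-message IPP of proximity $\epsilon$ in which the verifier takes $O(\min(s,T^{0.7}))$ samples and the honest prover takes $O(\rho(T,s)\cdot T)$ samples.*
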